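# A circle of exponential servers with longest-idle tie-breaking; the critical delay for collective overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a circle of $k$ servers in which each of $k$ Poisson flows sends its messages to the less loaded of two neighboring servers. Message lengths are exponential with mean 1, the flows have rate $\lambda\in[1/2,1)$, and of two idle servers the one idle longer is chosen. For a fixed circle and a delay tending to infinity, Pechersky and Vvedenskaya found that all servers are overloaded together if $\lambda>(k-2)/(k-1)$. We ask how long the delay has to be for this to happen, and find an explicit critical delay $d^*$. Given the rare event that the delay exceeds $d$, the smallest workload is $(d-d^*)^++o(d)$, provided that $(k-2)(1-\lambda)/\lambda$ stays away from 1. We also estimate the logarithm of the delay tail uniformly in $k$, $\lambda$ and $d$. It follows that the mean delay is of order $(1-\lambda)^{-1/3}+1/(k(1-\lambda))$.

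## 1. Introduction

This paper describes the onset of collective overload in a circle of servers with dynamic routing.

Large fluctuations under dynamic routing are usually studied in a fixed network, with the size of the fluctuation tending to infinity. Two-server systems are treated in [3, 4], and a large deviation principle for general shortest-queue networks is proved in [5].

Pechersky and Vvedenskaya [1] considered a circle of $k$ servers in which each flow chooses the less loaded of two neighbors (see [2] for another geometry). Their large deviation calculation gives a simple answer for exponential lengths of mean 1. If the flow rate $\lambda$ is below $(k-2)/(k-1)$, a long delay is caused by one overheated flow. If it is above this value, all flows are overheated. There is no intermediate stage, and the threshold does not depend on the delay.

On a large circle, however, a delay can be very improbable and still be too short to involve the servers on the opposite side. How long must a delay be for the overload to become collective, and what happens before that?

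We answer these questions for exponential lengths and $\lambda\ge 1/2$, when a message that finds two idle servers takes the one idle longer. The proofs need this tie rule; in [1] ties are resolved in a fixed direction. Put $\varepsilon=1-\lambda$ and

$$N(d)=\min\Big\{k,\ 2+\frac{\lambda}{\varepsilon}\sqrt{1-e^{-\varepsilon d}}\Big\}.$$

We show that the logarithm of the probability of a delay above $d$ is asymptotic to $-\varepsilon\int_0^dN$ whenever this quantity diverges, however $k$, $\lambda$ and $d$ vary. If in addition $\varepsilon d$ stays bounded, the overload occupies an arc of about $N(d)$ servers and has an explicit profile. It becomes collective when the two ends of the arc meet. Thus a continuum of intermediate stages exists even for exponential lengths. The exponent and the threshold of [1] reappear as $d\to\infty$.

Our starting point is the product form of Adan and Weiss [6], whose connection with least-workload routing is explained in [7]. Lemma 1 rewrites it in terms of workloads. Product forms have been applied to circles with four servers or in light traffic [8], and to fixed networks in heavy traffic [9]. We know of no earlier estimates for the circle that are uniform in size, load and delay.

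In terms of workloads, the product form is a solid-on-solid interface in an external field. For such interfaces above a wall, the height scale $\varepsilon^{-1/3}$, the length scale $\varepsilon^{-2/3}$ and the scaling limit are known [10, 11, 12]. We use transfer operators, as in that literature, and the linearly varying tilt familiar from [13]. A related transition, in which the optimal path of a Brownian excursion ceases to fill its time interval, was derived by the optimal fluctuation method in [14].

Section 2 contains the definitions, two theorems and their proofs, which do not rely on [1]. Section 3 gives the mean delay, the width of the transition and some examples.

## 2. The cyclic network. Main result

The network has servers $s_1,\dots,s_k$ and flows $f_1,\dots,f_k$, where $k\ge3$ and indices are taken mod $k$. Each server has speed 1 and an unlimited FIFO buffer. The following assumptions hold throughout.

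- The flows are independent Poisson flows of rate $\lambda$, with $1/2\le\lambda<1$. This range contains every $\lambda\in\big(\frac{k-2}{k-1},1\big)$.
- Message lengths are independent and exponential with mean 1.
- A message of $f_i$ joins whichever of $s_{i-1},s_i$ has the smaller workload. If both are idle, it joins the one that has been idle longer.

The network is considered in its unique stationary regime (Lemma 1). Let $w_i$ be the workload of $s_i$. A virtual message of $f_1$ waits for the time $\omega_1=\min\{w_k,w_1\}$, and we study the event $\Gamma=\{\omega_1>d\}$.

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Limits are taken along arbitrary sequences of triples $(k,\lambda,d)$.

### 2.1. The onset of collective fluctuations

Put

$$\kappa=\frac{(k-2)\varepsilon}{\lambda},\qquad a=\min\Big\{\kappa,\sqrt{1-e^{-\varepsilon d}}\Big\},\qquad J=\varepsilon\int_0^dN(s)\,ds. \tag{1}$$

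Then $N(d)=2+\lambda a/\varepsilon$, and $\kappa<1$ is equivalent to $\lambda>(k-2)/(k-1)$. The *critical delay* is

$$d^*=\frac1\varepsilon\ln\frac1{1-\kappa^2}\ \ \text{ if }\kappa<1,\qquad d^*=\infty\ \ \text{ if }\kappa\ge1. \tag{2}$$

**Theorem 1.** *For the network described above:*

*1) For all $k\ge3$, $\lambda\in[1/2,1)$ and $d>0$,*

$$\big|\ln\Pr(\omega_1>d)+J\big|\le C\,(1+J^{1/3}). \tag{3}$$

*2) If $J\to\infty$ and $\kappa$ stays bounded away from 1, then for every $\eta>0$*

$$\Pr\Big(\big|\min_i w_i-(d-d^*)^+\big|>\eta d\ \Big|\ \Gamma\Big)\to0. \tag{4}$$

By (3), the condition $J\to\infty$ says exactly that $\Pr(\Gamma)\to0$. Statement 2) says that below the critical delay some server has workload $o(d)$. Above it, every server carries at least the excess $d-d^*$, up to $o(d)$.

To describe the individual servers and flows we need some further notation.

### 2.2. The workload process and the shape of the overload

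Let $x_i(t)$ be the workload of $s_i$ if it is busy, and minus its elapsed idle time if it is idle. Thus $w_i=x_i^+$. The process $x(t)\in\mathbb R^k$ is Markov. Between arrivals all coordinates decrease at speed 1. A message of $f_i$ of length $\xi$ replaces the smaller of $x_{i-1},x_i$, say $x_j$, by $x_j^++\xi$. An exact tie has stationary probability zero, and we then take $j=i$. We write $x_i$ for $x_i(0)$.

Let $\nu_i(t)$ be the number of messages of $f_i$ in $(-t,0]$. We measure the *overheating* of $f_i$ by the mean number of extra messages that it has brought:

$$H_i=\lim_{t\to\infty}\mathbf E\big(\nu_i(t)-\lambda t\mid\Gamma\big). \tag{5}$$

The limit exists by Lemma 1.

The distance from $s_i$ to the pair $s_k,s_1$ is $j(i)=\min\{i-1,k-i\}$. Define the profile

$$h_i=d-\frac1\varepsilon\ln\frac{1-a_i^2}{1-a^2},\qquad a_i=\Big(a-\frac{2\varepsilon}{\lambda}\,j(i)\Big)^+. \tag{6}$$

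**Theorem 2.** *For the same network, suppose that $J\to\infty$ and $\limsup a<1$. Then*

*1) $\max_i\mathbf E\big(|x_i-h_i|\ \big|\ \Gamma\big)=o(d)$;*

*2) $\max_i|H_i-\lambda h_i|=o(d)$.*

The condition on $a$ holds if $\limsup\kappa<1$, and also if $\varepsilon d$ is bounded. The profile has two forms.

▶ If $d\le d^*$, then $h_i=-\varepsilon^{-1}\ln(1-a_i^2)$. It is positive on an arc of between $N(d)-2$ and $N(d)$ servers and vanishes elsewhere.

▶ If $d>d^*$, the profile is that of $d=d^*$, raised everywhere by $d-d^*$.

By statement 2), the flows are overheated in proportion to the profile. They are overheated equally, as in [1], when $d\gg d^*$.

### 2.3. Proofs

Put $m_i=\min\{x_{i-1},x_i\}$. In the first lemma we allow unequal rates.

**Lemma 1.** *If the flows have rates $\lambda_i\in(0,1)$, then $x(t)$ has a unique stationary law. Its density is*

$$\Pi(x)=\mathrm{const}\cdot\exp\Big\{-\sum_i x_i^++\sum_i\lambda_im_i\Big\}. \tag{7}$$

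*If all rates equal $\lambda$, then*

$$H_i=\lambda\big(\mathbf E(m_i\mid\Gamma)-\mathbf E\,m_i\big). \tag{8}$$

**Proof.** Since $m_i\le(x_{i-1}+x_i)/2$, the function $\Pi$ and its first derivatives are integrable.

Densities evolve in $L^1(\mathbb R^k)$ by a semigroup with generator $\sum_i\partial_i-\sum_i\lambda_i+A$. Here $A$ is the bounded operator given by

$$A\Pi(x)=\sum_{j:\,x_j>0}\int_{-\infty}^{x_j}\Pi(x^{j,u})\,r_j(u)\,e^{-(x_j-u^+)}\,du,$$

where $x^{j,u}$ is $x$ with $x_j$ replaced by $u$, and $r_j(u)=\lambda_j\mathbb I_{u<x_{j-1}}+\lambda_{j+1}\mathbb I_{u<x_{j+1}}$.

The function $u\mapsto\Pi(x^{j,u})e^{u^+}$ has logarithmic derivative $r_j$ and vanishes at $-\infty$. So each integral equals $\Pi(x)$. Also, almost everywhere,

$$\sum_i\partial_i\Pi=\Big(\sum_i\lambda_i-\#\{j:x_j>0\}\Big)\Pi .$$

Hence the generator annihilates $\Pi$, and $\Pi$ is stationary.

Start from any state $x$ and take $t>1+\max_ix_i^+$. With positive probability nothing arrives before time $t-1$, and then each flow $f_j$ brings one message of length greater than 1, in the order of increasing $x_j$. Each server then receives one of these messages. Thus the law of $x(t)$ has a component with positive density on $(1,\infty)^k$.

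The chain observed at integer times is therefore irreducible and aperiodic. Such a chain has at most one invariant probability, and converges to it in total variation from almost every state [15]. The convergence extends to real $t$, because the total variation distance is nonincreasing.

For (8), change the rate of $f_i$ to $\lambda+\delta$. We can compute the new stationary probability of $\Gamma$ from (7) at time 0. We can also compute it from (7) at time $-t$ and the Poisson likelihood ratio. The normalizing constants cancel, and

$$\mathbf E\big[\mathbb I_\Gamma\,e^{\delta m_i(0)}\big]=\mathbf E\big[\mathbb I_\Gamma\,e^{\delta m_i(-t)}(1+\delta/\lambda)^{\nu_i(t)}e^{-\delta t}\big].$$

Both sides are finite for $\delta$ near 0. Differentiating at $\delta=0$ gives

$$\mathbf E(\nu_i(t)-\lambda t\mid\Gamma)=\lambda\,\mathbf E\big(m_i(0)-m_i(-t)\mid\Gamma\big).$$

By convergence to stationarity, $\mathbf E(m_i(-t)\mid\Gamma)\to\mathbf E\,m_i$. ▲

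From now on the rates are equal. We change units by putting

$$y_i=\lambda x_i/2,\qquad D=\lambda d/2,\qquad D^*=\lambda d^*/2,\qquad g=2\varepsilon/\lambda\in(0,2].$$

Since $2m_i=x_{i-1}+x_i-|x_i-x_{i-1}|$, the density of $y$ is

$$\frac1{Z_k}\prod_{i=1}^ke^{-V(y_i)}q(y_i-y_{i-1}),\qquad V(y)=gy^++2y^-,\quad q(s)=\tfrac12e^{-|s|}. \tag{9}$$

Write $G(D)=\Pr(y_1>D,\ y_k>D)=\Pr(\Gamma)$. We now regard $a$ and $J$ as functions of $D$. Let

$$K(p)=\ln\int e^{ps}q(s)\,ds=-\ln(1-p^2),\qquad\alpha(y)=\sqrt{1-e^{-gy}}.$$

Then $\kappa=(k-2)g/2$, $a=\min\{\kappa,\alpha(D)\}$, and $K/g$ is the inverse function of $\alpha$. Therefore

$$J=2gD+2\int_0^D\min\{\kappa,\alpha(y)\}\,dy=2(a+g)D-\frac2g\int_0^aK(p)\,dp. \tag{10}$$

Since $\alpha$ is concave and $a^2\le gD$,

$$(a+g)D\le J\le2(a+g)D\le6D,\qquad ag^{-1/3}\le J^{1/3}. \tag{11}$$

We use two standard facts.

**(A)** The FKG inequality [16]. If a probability density on $\mathbb R^m$ satisfies $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$, then bounded nondecreasing functions are nonnegatively correlated. The density (9) satisfies this condition, also when some coordinates are fixed.

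**(B)** Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [17]. Together with Chebyshev's inequality, this shows that a log-concave variable $Y$ with $\Pr(|Y|\le\delta)\ge1/3$ has $\mathbf E|Y|\le C\delta$. The density (9) and its restriction to $\Gamma$ are log-concave.

Integration by parts in the direction $(1,\dots,1)$ gives $\mathbf EV'(y_i)=0$, that is, $\Pr(y_i>0)=\lambda\ge1/2$. By (A) and rotation invariance,

$$\Pr(y_i>0,\ y_j>0)\ge\tfrac14,\qquad\Pr(y_i>t)\le G(t)^{1/2}. \tag{12}$$

For $t\ge0$ we have $V(y+t)\le V(y)+gt$, with equality if $y\ge0$. Shifting all coordinates by $t\in[0,D]$ therefore gives

$$\Pr\big(\Gamma,\ \min_iy_i>t\big)\le e^{-kgt}G(D-t)\le G(D). \tag{13}$$

Let $Q=(1-\partial^2)^{-1}$ be convolution with $q$ on $L^2(\mathbb R)$, and let $T=e^{-V/2}Qe^{-V/2}$. The operator $T$ is positive semidefinite and Hilbert–Schmidt, and its kernel is strictly positive. Its largest eigenvalue $\mu\le1$ is therefore simple, with a positive normalized eigenfunction $\phi$. For $m\ge2$ we have $Z_m=\operatorname{Tr}T^m$.

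**Lemma 2.** *The following estimates hold:*

*1) $\mu\ge\exp(-Cg^{2/3})$;*

*2) $Z_k\ge\mu^k$ and $Z_k\ge c/(e^{gk^{3/2}}-1)$;*

*3) $Z_k\le C\mu^k$ if $k\ge g^{-2/3}$.*

**Proof.** Fix $L>0$. For $j\ge1$ let $e_j$ be the half-wave of a sine supported on $[(j-1)L,jL]$, with $\|e_j\|_2=1$. Jensen's inequality for the Fourier transform gives

$$\langle e_j,Qe_j\rangle\ge(1+\|e_j'\|_2^2)^{-1}\ge e^{-10/L^2}.$$

The functions $\psi_j=e^{V/2}e_j/\|e^{V/2}e_j\|_2$ are orthonormal, and $\langle\psi_j,T\psi_j\rangle\ge e^{-gjL-10/L^2}$.

Taking $j=1$ and $L=g^{-1/3}$ proves 1). The first bound in 2) is clear. For the second, take $L=\sqrt k$ and use $\operatorname{Tr}T^k\ge\sum_j\langle\psi_j,T\psi_j\rangle^k$.

For 3), the inequality $\prod_{i=1}^me^{-V(y_i)}\le m^{-1}\sum_ie^{-mV(y_i)}$ gives

$$Z_m\le q^{*m}(0)\int e^{-mV}\le\frac{C}{gm^{3/2}}.$$

Take $m=\max\{2,\lceil g^{-2/3}\rceil\}\le k$. Then $Z_m\le C$, and $\mu^{-m}\le C$ by 1). Hence $Z_k\le\mu^{k-m}Z_m\le C\mu^k$. ▲

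Now suppose that $J\ge2$, and put

$$b=\min\{a,1-1/J\},\qquad n=\lceil b/g\rceil,\qquad p_j=b-(j-1)g\quad(1\le j\le n).$$

Since $b\le\kappa$, we have $2n\le k-1$. We call $s_1,\dots,s_{n+1}$ and $s_k,\dots,s_{k-n}$ the two *arms*.

Along the first arm let $\zeta_j=y_j-y_{j+1}$ and $S_j=\zeta_1+\dots+\zeta_j$. Let $\widetilde\Pr$ be the law under which $\zeta_1,\dots,\zeta_n$ are independent, with densities

$$q_{p_j}(s)=e^{p_js-K(p_j)}q(s).$$

**Lemma 3.** *If $J\ge2$, $t\ge0$ and the event $B$ is determined by $\zeta_1,\dots,\zeta_n$, then*

$$\Pr(y_1>D+t,\ y_k>D,\ B)\le e^{-J+CJ^{1/3}-(b+g)t}\ \widetilde\Pr(B)^{1/2}. \tag{14}$$

**Proof.** Put $p_{n+1}=0$. Since $0\le p_j-p_{j+1}\le g$,

$$\sum_{j=1}^nV(y_{j+1})\ge\sum_{j=1}^n(p_j-p_{j+1})y_{j+1}=by_1-\sum_{j=1}^np_j\zeta_j.$$

It follows that

$$\prod_{j=1}^nq(\zeta_j)e^{-V(y_{j+1})}\le e^{-by_1+\sum_jK(p_j)}\prod_{j=1}^nq_{p_j}(\zeta_j). \tag{15}$$

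We treat the second arm in the same way. If $2n=k-1$, the arms share their last server. In that case $2p_n\le g$, so the single factor $e^{-V}$ at this server suffices for both arms.

The ends of the arms are $l=k-1-2n$ steps apart. Integration over the servers between them gives an operator $R$. It is the identity if $l=0$, it is $Q$ if $l=1$, and it is $Qe^{-V/2}T^{l-2}e^{-V/2}Q$ if $l\ge2$. In every case $\|R\|\le\mu^{k-2n-3}$.

Let $\rho$ be the density of $S_n$ under $\widetilde\Pr$, and let $\rho_B\le\rho$ be its part corresponding to $B$. The density $q_p$ is that of a difference of independent exponential variables with rates $1-p$ and $1+p$. So for $0\le p<1$ its characteristic function satisfies

$$|\hat q_p(\theta)|\le(1+\theta^2)^{-1/2}. \tag{16}$$

Fourier inversion gives $\|\rho\|_\infty\le Cn^{-1/2}$ for $n\ge2$. For $n=1$ the same bound follows from $q_p\le1/2$. Hence

$$\big\langle\rho_B(y_1-\cdot),\,R\rho(y_k-\cdot)\big\rangle\le\|R\|\,\|\rho_B\|_2\|\rho\|_2\le C\|R\|\,n^{-1/2}\,\widetilde\Pr(B)^{1/2}. \tag{17}$$

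The remaining integral is

$$\iint_{y_1>D+t,\ y_k>D}q(y_1-y_k)e^{-(b+g)(y_1+y_k)}\,dy_1dy_k\le\frac{e^{-(b+g)(2D+t)}}{b+g},$$

and $b+g\ge gn$.

Next, $\sum_jK(p_j)\le K(b)+g^{-1}\int_0^aK$ and $K(b)\le\ln J$. If $b<a$, then $a>1/2$ and $a-b\le1/J$, so $(a-b)D\le2$ by (11). Using (10), we conclude that the left side of (14) is at most

$$CJ^2e^{-J-(b+g)t}\ \widetilde\Pr(B)^{1/2}\cdot\mu^{-2n-3}\cdot\frac{\mu^k}{Z_k\,gn^{3/2}}.$$

By Lemma 2 and (11), $\mu^{-2n-3}\le e^{CJ^{1/3}}$. It remains to bound the last fraction by a constant.

If $gn^{3/2}\ge1/2$, we use $Z_k\ge\mu^k$. Otherwise $b\le gn<1/2$, and so $b=a$. If we had $a=\alpha(D)$, then $D=K(a)/g\le2gn^2$, and (11) would give $J\le8g^2n^3<2$. Hence $a=\kappa$, and $k\le2n+2\le4n$. Then $gk^{3/2}\le4$, and Lemma 2 gives $Z_k\ge c/(gn^{3/2})$. ▲

With $t=0$ and $B$ the sure event, Lemma 3 gives the upper bound on $\Pr(\Gamma)$ in (3). For $J<2$ that bound is trivial.

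**Lemma 4.** *For every $D>0$ we have $G(D)\ge\exp\{-J-C(1+J^{1/3})\}$.*

**Proof.** *Case 1: $k<g^{-2/3}$.* Here $\kappa<g^{1/3}/2<1/2$, so

$$kgD-J=2\int_0^D(\kappa-\alpha(y))^+dy\le\frac2g\int_0^\kappa K\le C.$$

By (12) and (13), $G(D)\ge e^{-kgD}/4\ge e^{-J-C}$.

*Case 2: $k\ge g^{-2/3}$ and $D\le D^*$.* Let $\chi$ be the indicator of $(D,\infty)$. Then $Z_kG(D)=\operatorname{Tr}(\chi T\chi T^{k-1})$. In the eigenbasis of $T$ all terms of this trace are nonnegative. Keeping the first term and using Lemma 2, we get

$$G(D)\ge c\,G_\infty(D),\qquad G_\infty(D)=\mu^{-1}\langle\chi\phi,T\chi\phi\rangle.$$

Put $u=e^{V/2}\phi$. Then $G_\infty(D)$ is the integral over $(D,\infty)^2$ of

$$F(y,y')=\mu^{-1}e^{-V(y)}u(y)\,q(y-y')\,e^{-V(y')}u(y').$$

Since $\mu$ is simple, $F$ is the density of the limit law of $(y_1,y_k)$ as $k\to\infty$ with $g$ fixed.

Put $\ell=g^{-1/3}$. Because $g\le2$, we have $2\ell\alpha(\ell)\ge1$. So for $M\ge1$ and all sufficiently large circles, (11) gives $J(M\ell)\ge M/2$. By Lemma 3 and (12), there is an absolute constant $M$ such that

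$$\iint_{[0,M\ell]^2}F\ge\tfrac14-2G_\infty(M\ell)^{1/2}\ge\tfrac18. \tag{18}$$

We now bound the decay of $u$. From $\mu u=Q(e^{-V}u)$ we obtain $|u'|\le u$ and $u''=(1-e^{-V}/\mu)u$. Thus $r=-u'/u$ satisfies $r\le1$ and $r'\ge r^2-\alpha^2$ on $[0,\infty)$. On the same interval, $\beta(y)=\alpha(y+\ell)$ satisfies

$$\beta'=\frac{ge^{-g(y+\ell)}}{2\beta}\le g\ell\,e^{-g(y+\ell)}\le\beta^2-\alpha^2 .$$

Hence $(r-\beta)'\ge(r+\beta)(r-\beta)$. If $r>\beta$ at some point, then $r-\beta$ would grow without bound, contrary to $r\le1$. So $r\le\beta$.

In the present case $\alpha(D)=a$, and $\alpha(D+s)\le a+\sqrt{gs}$ for $s\ge0$. For $0\le y\le M\ell$ we get, using (11),

$$\ln\frac{u(y)}{u(y+D)}\le\int_0^{D+y+\ell}\alpha\le\int_0^D\alpha+C(1+a\ell)\le\int_0^D\alpha+C(1+J^{1/3}).$$

By (10), it follows that $F(y+D,y'+D)\ge e^{-J-C(1+J^{1/3})}F(y,y')$ on $[0,M\ell]^2$. Integrating and using (18) settles this case.

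*Case 3: $k\ge g^{-2/3}$ and $D>D^*$.* By (10), $J(D)=J(D^*)+kg(D-D^*)$. Apply (13) with $t=D-D^*$, and then Case 2. ▲

Lemmas 3 and 4 prove statement 1) of Theorem 1. We now deduce the remaining statements.

**Proof of Theorem 2.** Fix $\eta\in(0,1)$. In the next paragraph the constants may depend on $\eta$ and on $\limsup a$. Eventually $b=a$, and $D\to\infty$ by (11). In the new units the profile on the first arm is

$$\bar h_{1+j}=\frac{\lambda}{2}h_{1+j}=D-\frac1g\int_{(a-gj)^+}^aK'(p)\,dp.$$

Under $\widetilde\Pr$ the mean of $S_j$ is $\sum_{i\le j}K'(p_i)$. This Riemann sum differs from $D-\bar h_{1+j}$ by at most $K'(a)\le C$. Let $B$ be the event that some $S_j$, $j\le n$, deviates from its mean by more than $\eta D$. Since $K''$ is bounded on compact subsets of $(-1,1)$, Doob's inequality gives

$$\widetilde\Pr(B)\le2e^{-\theta\eta D+Cn\theta^2}\qquad(0<\theta\le c).$$

Take $\theta=\delta(a+g)$. By (11), $\theta D\ge\delta J/2$ and $n\theta^2\le\delta^2(a+g)^3/g\le C\delta^2J$. For a small fixed $\delta$ we obtain $\widetilde\Pr(B)\le2e^{-cJ}$.

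Apply Lemma 3 to this $B$ with $t=0$, and to the sure event with $t=\eta D$. Divide by the bound of Lemma 4, and use symmetry for the second arm. Since $\eta$ is arbitrary, we obtain

$$\Pr\Big(\max_{i\text{ in the arms}}|y_i-\bar h_i|>\eta D\ \Big|\ \Gamma\Big)\to0\quad\text{for every }\eta>0. \tag{19}$$

If $D\ge D^*$, the arms cover the circle. Suppose that $D<D^*$ and $n+1<i<k-n$. Then $\bar h_{n+1}=\bar h_i=\bar h_{k-n}=0$. Given $y_{n+1}=v$ and $y_{k-n}=v'$, the coordinates between these two servers are independent of $\Gamma$. Denote their law by $P_{v,v'}$.

Raising $v$ or $v'$ multiplies the density of $P_{v,v'}$ by a nondecreasing function. By (A), this makes the law stochastically larger. For $t>0$, the law $P_{t,t}$ shifted down by $t$ has density proportional to $\prod_j e^{V(y_j)-V(y_j+t)}$ with respect to $P_{0,0}$. This function is nonincreasing, because $V$ is convex. Thus, for $v,v'\le t$,

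$$P_{v,v'}(y_i>2t)\le P_{0,0}(y_i>t)\le\Pr(y_i>t\mid y_{n+1}>0,\ y_{k-n}>0)\le4G(t)^{1/2},$$

where the last step uses (12).

Take $t=\eta D$. By (11) and concavity, $J(t)\ge\eta^2J/2\to\infty$, so $G(t)\to0$. Together with (19), this gives $\Pr(y_i>2\eta D\mid\Gamma)\to0$ uniformly over these $i$. Also $\Pr(y_i>0\mid\Gamma)\ge1/2$ by (A).

Eventually, therefore, $\Pr(|y_i-\bar h_i|\le2\eta D\mid\Gamma)\ge1/3$ for all servers. By (B), $\mathbf E(|y_i-\bar h_i|\mid\Gamma)\le C\eta D$ with an absolute $C$. This proves statement 1).

Without conditioning, (12) gives $\Pr(0<y_i\le\eta D)\ge1/2-o(1)$. So $\mathbf E|x_i|=o(d)$, again by (B). Neighboring values of $h_i$ differ by $O(1)=o(d)$. Hence $\mathbf E\,m_i=o(d)$ and $\mathbf E(m_i\mid\Gamma)=h_i+o(d)$, uniformly in $i$. Statement 2) now follows from (8). ▲

**Proof of statement 2) of Theorem 1.** Passing to subsequences, we may assume that $\limsup\kappa<1$ or $\liminf\kappa>1$.

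In the first case (19) applies. If $D\ge D^*$, the arms cover the circle and $\min_i\bar h_i=D-D^*$. If $D<D^*$, then $\bar h_{n+1}=0$. Either way (4) follows.

In the second case $d^*=\infty$. By (10), $J(D)-J(D-t)\le2(1+g)t$, while $kg=2(\kappa+g)$. For $0<\eta<1$, (13) and (3) give

$$\Pr\big(\min_iy_i>\eta D\mid\Gamma\big)\le\exp\{-2(\kappa-1)\eta D+C(1+J^{1/3})\}.$$

This tends to zero, since $D\ge J/6$. ▲

## 3. Different sizes of the circle. Examples

The assumptions of Section 2 remain in force. Because (3) is uniform, it also describes ordinary delays.

**Proposition 1.** *For all $k\ge3$ and $\lambda\in[1/2,1)$,*

$$c\Big(\frac1{\varepsilon^{1/3}}+\frac1{k\varepsilon}\Big)\le\mathbf E\,\omega_1\le C\Big(\frac1{\varepsilon^{1/3}}+\frac1{k\varepsilon}\Big).$$

**Proof.** Let $D_0=\max\{\ell,1/(kg)\}$, where $\ell=g^{-1/3}$. We have $a+g=\min\{kg/2,\ g+\alpha(D)\}$ and $1/2\le\ell\alpha(\ell)\le1$. So (11) gives $1/2\le J(D_0)\le6$, and $G(D_0)\ge c$ by (3).

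The function $J$ is convex and vanishes at 0, so $J(sD_0)\ge s/2$ for $s\ge1$. By (3), $G(sD_0)\le Ce^{-s/4}$. Hence $\int_0^\infty G$ lies between $cD_0$ and $CD_0$. ▲

Thus the mean delay has the order $1/(k\varepsilon)$, as for $k$ fully pooled servers, as long as $k=O(\varepsilon^{-2/3})$. On longer circles it has order $\varepsilon^{-1/3}$, compared with $\varepsilon^{-1}$ for a server without routing.

The next statement shows that, when $d^*$ is of order $k$, the transition takes place in a window of width of order $\sqrt k$.

**Proposition 2.** *Let $k\to\infty$ and $\kappa\to\kappa_0\in(0,1)$. Put $\sigma_k^2=2k/(1-\kappa_0^2)$ and $d=d^*+z\sigma_k$, with $z\in\mathbb R$ fixed. Given $\Gamma$, the law of $\min_iw_i/\sigma_k$ converges to the normal law with mean $z$ and variance 1, conditioned to be positive.*

**Proof.** Let $P'$ be the probability law on $\Gamma$ obtained from (9) by replacing $V(y)$ with $gy$ and normalizing. Define the arms with $b=\kappa$.

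For this linear potential, the bounds (15) for the two arms combine to an equality, and $l\in\{0,1\}$. So $P'$ has the following description.

- The overshoots $t=y_1-D$ and $t'=y_k-D$ have weight $q(t-t')e^{-(\kappa+g)(t+t')}$.
- The increments on each arm have law $\widetilde\Pr$.
- The ends of the arms are joined by $R$, which is the identity or $Q$.

Under $\widetilde\Pr$, the sum $S_n$ has mean $D^*+O(1)$ and variance

$$v=\sum_jK''(p_j)\sim\frac{K'(\kappa)}{g}\sim\frac{k}{1-\kappa_0^2}.$$

By Lyapunov's central limit theorem and the bound (16), the density of $(S_n-D^*)/\sqrt v$ converges in $L^2$ to the standard normal density $\varphi$. A fixed shift of $S_n$, or a convolution with $q$, does not change this limit.

For fixed $t,t'$, the variable $(y_{n+1}-D+D^*)/\sqrt v$ therefore has unnormalized density $v^{-1/2}(\varphi^2+o(1))$, with the error measured in $L^1$. By (17), its total mass is at most $Cv^{-1/2}$ for all $t,t'$. Here and below constants may depend on $\kappa_0$. Since $D-D^*=(z+o(1))\sqrt{v/2}$, dominated convergence in $t,t'$ shows that

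$$y_{n+1}/\sqrt{v/2}\ \Rightarrow\ \mathcal N(z,1)\quad\text{under }P'.$$

The same estimates give $P'(B)\le C\,\widetilde\Pr(B)^{1/2}$ for events $B$ determined by the increments of one arm. They also give $P'(|y_{n+1}-y_{k-n}|>s)\le Ce^{-s}$.

Take $B=\{\max_jS_j>S_n+\eta\sqrt k\}$. Under $\widetilde\Pr$ the mean of $S_n-S_{n-i}$ is at least $gi^2$, and $g\ge c/k$. Kolmogorov's inequality, applied separately to $i\le\delta k$ and $i>\delta k$, yields

$$\widetilde\Pr(B)\le\frac{C\delta}{\eta^2}+\frac{C}{\delta^4k}.$$

Since $\delta>0$ is arbitrary, $P'(B)\to0$. The same holds for the other arm. Hence $\min_iy_i/\sqrt{v/2}\Rightarrow\mathcal N(z,1)$ under $P'$.

Finally, $\Pr(\cdot\mid\Gamma)$ is $P'$ reweighted by $\exp\{-(2+g)\sum_iy_i^-\}$. This weight equals 1 when $\min_iy_i\ge0$, and otherwise it is at most $e^{2\min_iy_i}$. Its difference from the indicator of $\{\min_iy_i\ge0\}$ therefore tends to zero in $L^1(P')$. Since $(2/\lambda)\sqrt{v/2}\sim\sigma_k$, the result follows. ▲

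We end with three examples.

**1. A fixed circle.** Let $k$ and $\lambda$ be fixed and $d\to\infty$. Then

$$J/d\to\min\{k(1-\lambda),\ 2-\lambda\}.$$

Given $\Gamma$, the ratio $\min_iw_i/d$ tends to 1 if $\lambda>(k-2)/(k-1)$, and to 0 if $\lambda<(k-2)/(k-1)$. These are the exponent and the threshold of [1, Section 3, Example 1].

**2. Delays proportional to the size.** Let $k\to\infty$, $k\varepsilon\to\kappa_0\in(0,1)$ and $\varepsilon d\to s\in(0,\infty)$. Then

$$-\varepsilon\ln\Pr(\omega_1>d)\to\int_0^s\min\big\{\kappa_0,\sqrt{1-e^{-t}}\big\}\,dt.$$

The second derivative of the limit jumps at $s^*=-\ln(1-\kappa_0^2)$, so the transition is of second order. For $s<s^*$ the overloaded arc occupies the fraction $\sqrt{1-e^{-s}}/\kappa_0$ of the circle. Every fraction between 0 and 1 occurs, although $\lambda$ lies in the collective range of [1].

**3. Shorter delays.** Let $\sqrt k\ll d\ll k$ and $\lambda=1-\gamma d/k^2$, with $\gamma>0$ fixed. Then $J$ is of order $d^2/k$ and $d^*\sim\gamma d$.

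- If $\gamma<1$, the smallest workload is $(1-\gamma+o(1))d$.
- If $\gamma>1$, the overload has a profile made of two parabolic pieces and occupies the fraction $\gamma^{-1/2}$ of the circle.

For such delays, collective overload sets in at $1-\lambda\sim d/k^2$. This is much closer to full load than the threshold $1-\lambda\sim1/k$ for infinitely long delays.

All our proofs use the density (7). We do not know the corresponding critical delay for other length distributions, or whether (2) holds for other rules of choice between idle servers.

## References

[1] E. A. Pechersky, N. D. Vvedenskaya. A circle of interacting servers; spontaneous collective behavior in case of large fluctuations. arXiv:0803.2576; *Probl. Peredachi Inf.* 44:4 (2008), 92–108.

[2] N. D. Vvedenskaya. Configuration of overloaded servers with dynamic routing. *Probl. Inf. Transm.* 47 (2011), 289–303.

[3] M. Alanyali, B. Hajek. On large deviations in load sharing networks. *Ann. Appl. Probab.* 8 (1998), 67–97.

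[4] R. D. Foley, D. R. McDonald. Join the shortest queue: stability and exact asymptotics. *Ann. Appl. Probab.* 11 (2001), 569–607.

[5] A. A. Puhalskii, A. A. Vladimirov. A large deviation principle for join the shortest queue. *Math. Oper. Res.* 32 (2007), 700–710.

[6] I. Adan, G. Weiss. A skill based parallel service system under FCFS-ALIS: steady state, overloads, and abandonments. *Stochastic Systems* 4 (2014), 250–299.

[7] U. Ayesta, T. Bodas, I. M. Verloop. On a unifying product form framework for redundancy models. *Performance Evaluation* 127–128 (2018), 93–119.

[8] E. Cardinaels, S. Borst, J. S. H. van Leeuwaarden. Power-of-two sampling in redundancy systems: the impact of assignment constraints. arXiv:2111.05777.

[9] E. Cardinaels, S. Borst, J. S. H. van Leeuwaarden. Heavy-traffic universality of redundancy systems with assignment constraints. arXiv:2005.14566.

[10] D. B. Abraham, E. R. Smith. An exactly solved model with a wetting transition. *J. Stat. Phys.* 43 (1986), 621–643.

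[11] O. Hryniv, Y. Velenik. Universality of critical behaviour in a class of recurrent random walks. *Probab. Theory Related Fields* 130 (2004), 222–258.

[12] D. Ioffe, S. Shlosman, Y. Velenik. An invariance principle to Ferrari–Spohn diffusions. *Comm. Math. Phys.* 336 (2015), 905–932.

[13] R. Dobrushin, O. Hryniv. Fluctuations of shapes of large areas under paths of random walks. *Probab. Theory Related Fields* 105 (1996), 423–458.

[14] T. Agranov, P. Zilber, N. R. Smith, T. Admon, Y. Roichman, B. Meerson. The Airy distribution: experiment, large deviations and additional statistics. arXiv:1908.08354.

[15] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993, Chapters 10 and 13.

[16] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10 (1980), 467–498.

[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007), 307–358, Section 5.
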